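# The Square-Root Communication Cost of Decentralized Collaborative Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Users with arbitrary personal data distributions want to learn weighted votes over $n$ bounded base predictors, and to come within $\varepsilon$ of the best votes of $\ell_1$-norm at most $\beta$. We study how many bits they must exchange. For smooth convex losses, we give a synchronous peer-to-peer algorithm that sends $\tilde O(\beta\sqrt{n/\varepsilon})$ bits per link. At fixed $\beta$ and $\varepsilon$, this is far less than one gradient. The algorithm learns either a shared model, or personalized models whose predictions are coupled with bounded strength along a fixed collaboration graph.

For the squared loss, small $\varepsilon$ and $1\le\beta^2\lesssim\varepsilon n$, we prove that this cost is optimal up to logarithmic factors among all interactive randomized protocols, in two settings: a shared vote among at most $\sqrt n$ users, and personalized predictors of any form on a perfect matching with coupling strength at least one. The saving requires leaving the $\ell_1$-ball, since otherwise two users already need $\Omega(n/\log n)$ bits. With $m\gtrsim\log n$ examples per user, and with $\beta$, $\varepsilon$ and the number of users fixed, a shared predictor costs $\tilde\Theta(\sqrt n+n/m)$ bits.

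## 1 INTRODUCTION

When training data stays on personal devices, users can benefit from each other only through the messages they exchange. Their distributions may be very different, and a single gradient of a large model may be too expensive to send. Boosting looks well suited to this situation. A vote of small $\ell_1$-norm over $n$ base predictors can be approximated using a few of them, so a good model has a description of length logarithmic in $n$.

Zantedeschi, Bellet and Tommasi (2020) build on this fact. Their decentralized Frank-Wolfe algorithm learns personalized votes $\alpha_1,\dots,\alpha_K$ with communication logarithmic in $n$. Neighbors in a collaboration graph are coupled through the penalty $\|\alpha_k-\alpha_l\|_2^2$. This penalty need not make neighbors predict alike. If each base predictor is replaced by $r$ copies and its weight is split evenly, all predictions and $\ell_1$-norms are unchanged, but the penalty is divided by $r$. The coupling can thus fade as the dictionary grows, and the authors leave its extension to infinite dictionaries open.

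We ask what collaboration costs when users must agree on their *predictions*, either exactly or through a penalty. A short solution exists, but how many bits are needed to find one? Exchanging gradients or examples costs order $n$ bits in the worst case, while the length of the answer suggests order $\log n$.

The answer is $\sqrt n$, and it comes from a balance between two ways of making progress. If the gradient has a large Euclidean norm, a *random* base predictor is useful on average, and adding it to the vote costs one number. If the norm is small, a short random sketch locates the *best* base predictor. An algorithm can exploit both cases at once. Our main result is that no protocol does better in the settings below.

Our contributions are the following.

1. For smooth convex losses, we give a decentralized algorithm that uses $\tilde O(\beta\sqrt{n/\varepsilon})$ bits per link. It covers a shared model and personalized models on a fixed graph with bounded coupling strength.
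2. For the squared loss, small $\varepsilon$ and $1\le\beta^2\lesssim\varepsilon n$, we prove a matching total cost of $\Omega(K\beta\sqrt{n/\varepsilon})$. It holds for a shared vote with $K\le\sqrt n$ users, and for arbitrary personalized predictors on a perfect matching with coupling strength at least one.
3. In the same regime, we show that a shared vote constrained to the $\ell_1$-ball, as in Frank-Wolfe, costs nearly $n$ bits.
4. For fixed $K$, $\beta$ and small $\varepsilon$, we determine the trade-off between local sample size and communication up to logarithmic factors.

## 2 RELATED WORK

**Distributed boosting.** Balcan et al. (2012), Daumé et al. (2012) and Chen et al. (2016) distribute boosting by exchanging examples. Kane et al. (2019) develop a theory in which an example costs one unit. When the base predictors are $n$ dense features, one example already takes $n$ bits. The distributed Frank-Wolfe method of Bellet et al. (2015) transmits whole atoms, and the protocols of Woodruff and Zhou (2026) for distributed experts have a term linear in the number of experts. Shen et al. (2021) study federated boosting in function space. With heterogeneous features, they converge to a neighborhood of the optimum.

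**Sublinear communication.** Acharya et al. (2019) ask when linear models can be learned with communication sublinear in the dimension. They succeed for features bounded in $\ell_q$ with $q<\infty$. For $\ell_\infty$-bounded features, which is the case of boosting, they show that the centralized error rate requires nearly linear communication when samples are few; see also Shamir (2014) and Braverman et al. (2016). Those lower bounds weaken as local datasets grow. Our main lower bounds hold with unlimited local data. We are not aware of an earlier sublinear bound, upper or lower, that is tight for arbitrary heterogeneous distributions.

**Personalized decentralized learning.** Vanhaesebrouck et al. (2017) and Zantedeschi et al. (2020) regularize parameters along a graph. Sadiev et al. (2021) give lower bounds on communication rounds for objectives of this kind. We count bits and allow arbitrary messages.

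**Techniques.** Our algorithm adapts the method of Dvurechensky, Gorbunov and Gasnikov (2018), which builds on linear coupling (Allen-Zhu and Orecchia, 2017). The idea of gaining a factor $\sqrt n$ by pairing a Euclidean descent step with an $\ell_1$ mirror step is theirs. Their bound involves the Euclidean smoothness constant, which can be of order $n$ for correlated base predictors and then cancels the gain. We use a random coordinate for the descent step to avoid this constant.

Our lower bounds use the Hellinger inequality of Bar-Yossef et al. (2004), a Fisher information argument in the spirit of Barnes et al. (2020), and the information bound on conditional means used by Xu and Raginsky (2017).

## 3 PROBLEM SETTING AND NOTATIONS

There are $K$ users and $n\ge2$ base predictors $h_j:\mathcal X\to[-1,1]$. A *vote* is a function $f_\alpha=\sum_j\alpha_jh_j$ with $\alpha\in\mathbb R^n$. User $k$ holds a distribution $P_k$ over labeled examples, which defines a local risk $R_k$. Until Section 6, each user knows its own distribution. It may be the empirical distribution of a dataset.

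We assume that $\alpha\mapsto R_k(f_\alpha)$ is convex and $L$-smooth for the $\ell_1$-norm, and that its gradient at $0$ has entries in $[-L,L]$. The squared loss $R_k(f)=\mathbb E_{P_k}(f(x)-y)^2$ with $|y|\le1$ satisfies this with $L=2$. The logistic loss and the Adaboost loss $\log\mathbb E_{P_k}e^{-yf(x)}$ satisfy it with $L=1$.

**Objective functions.** The *shared* objective is
$$R(f)=\frac1K\sum_kR_k(f).\tag{1}$$
For the *personalized* objective, fix a graph with $M$ edges, symmetric weights $w_{kl}\ge0$ and degrees $d_k=\sum_lw_{kl}>0$. Given confidences $c_k\in(0,1]$ and a coupling strength $\mu\ge0$, let
$$J(f_1,\dots,f_K)=\sum_k\Big[d_kc_kR_k(f_k)+\frac\mu2\sum_lw_{kl}\,\mathbb E_{P_k}(f_k-f_l)^2\Big].\tag{2}$$
This is the model objective of Zantedeschi et al. (2020), with disagreement measured on predictions.

Fix $\beta\ge1$. Let $R^*$ and $J^*$ be the minima over votes of $\ell_1$-norm at most $\beta$. A protocol is *$\varepsilon$-accurate* if, on every input, its expected objective is at most $R^*+\varepsilon$, respectively $J^*+\varepsilon\sum_kd_k$. Its output need not satisfy the norm constraint.

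**Communication.** Our algorithm uses synchronous peer-to-peer messages. Our lower bounds hold in the more permissive blackboard model. There, users write bits that everyone can read, the current transcript determines who writes next, and shared randomness and local computation are free. The cost is the worst-case total number of bits. An output is *public* if the transcript and the shared randomness determine it. The notation $\tilde O$ hides logarithmic factors.

**Outline.** Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 the finite-sample trade-off. All proofs are in the supplementary material.

## 4 DECENTRALIZED BOOSTING WITH SUBLINEAR COMMUNICATION

Both objectives have the form $F(\alpha)=\sum_kF_k(\alpha)$, where $F_k$ is convex and known to user $k$, and $\alpha=(\alpha_i)_i$ is a collection of models. Write $\nabla_i$ for the gradient in model $i$. Both satisfy
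$$F(\alpha+\delta)\le F(\alpha)+\langle\nabla F(\alpha),\delta\rangle+\frac12\sum_iL_i\|\delta_i\|_1^2,\qquad \sum_k\|\nabla_iF_k(0)\|_\infty\le L_i.\tag{3}$$
For (1) there is one model and $L_1=L$. For (2) there are $K$ models and $L_i=d_i(c_iL+4\mu)$, because $(f_{\delta_k}-f_{\delta_l})^2\le2\|\delta_k\|_1^2+2\|\delta_l\|_1^2$. Put $\Lambda=\sum_iL_i$.

### 4.1 Decentralized Algorithm

Each model has an owner and a set of participants, who keep identical copies of its state. For (2), user $i$ owns model $i$, and the participants are $i$ and its neighbors. For (1), everyone participates, messages travel along a spanning tree, and any user can be the owner.

The state of model $i$ is a pair $\alpha_i,\lambda_i\in\mathbb R^n$, both initially zero. The parameters are a number of rounds $T$ and a probability $q\in(0,1]$, which equals $1$ except in Section 6. Let $\tau=\beta/T^2$. In round $t$, all models are updated in parallel.

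1. *Mixing step.* The participants compute
$$z_i=\beta\,\frac{(\sinh\lambda_{ij})_{j\le n}}{\sum_j\cosh\lambda_{ij}},\qquad v_i=\frac{(t-1)\alpha_i+2z_i}{t+1}.$$
2. *Sampling step.* The owner independently draws and announces a uniform index $j\le n$, a bit $\chi\sim\mathrm{Bernoulli}(q)$, and a uniform row of a Hadamard matrix of order between $n$ and $2n$. Let $\zeta\in\{\pm1\}^n$ be the first $n$ entries of this row.
3. *Communication step.* Each participant $k$ rounds $[\nabla_iF_k(v)]_j$ and $\langle\zeta,\nabla_iF_k(v)\rangle$ to the nearest multiples of $\tau L_i/K$. The respective sums $\hat g$ and $\hat r$ are accumulated toward the owner and sent back.
4. *Update step.* The participants set
$$\alpha_i\leftarrow v_i-\chi\frac{\hat g}{L_i}e_j,\qquad \lambda_i\leftarrow\lambda_i-\frac{q\,t\,\hat r}{4L_in\beta}\,\zeta .$$

The first update adds a random base predictor to the vote. The second performs multiplicative weights over the signed base predictors, using a one-number sketch of the gradient.

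### 4.2 Convergence Analysis, Communication and Memory Costs

The variance of the sketch and the progress of the coordinate step are both proportional to $\|\nabla_iF(v)\|_2^2$. The step sizes make the two cancel.

**Theorem 1.** *Under (3), for every $u$ with $\|u_i\|_1\le\beta$ for all $i$, the output after $T$ rounds satisfies*
$$\mathbb EF(\alpha)-F(u)\le\frac{10\Lambda\beta^2n\ln(2n)}{qT^2}.$$
*Every transmitted number fits in $Z=O(\log(nKT\Lambda/\min_iL_i))$ bits.*

Each link carries $O(1)$ numbers per round. With $q=1$, the total cost of $\varepsilon$-accuracy is therefore
$$\tilde O\big(K\beta\sqrt{Ln/\varepsilon}\big)\ \text{ for (1)},\qquad \tilde O\big(M\beta\sqrt{(L+\mu)n/\varepsilon}\big)\ \text{ for (2)}.$$
A user stores $O(n)$ numbers for each model in which it participates.

**Remark 1 (Classification).** Suppose labels and base predictors take values $\pm1$. Take $\beta=1$ and the hinge loss smoothed to accuracy $\varepsilon/2$, so that $L=1/\varepsilon$. Predict a random label whose mean is $f_\alpha(x)$ clipped to $[-1,1]$. Its error is at most half the hinge loss of $f_\alpha$, while the error of each $h_j$ is exactly half its hinge loss. Hence any class of $n$ classifiers can be learned agnostically and improperly with $\tilde O(\sqrt n/\varepsilon)$ bits per link.

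## 5 OPTIMALITY OF THE COMMUNICATION COST

In this section the loss is the squared loss, $K$ is even, and
$$\varepsilon\le c_0,\qquad 1\le\beta^2\le c_0\,\varepsilon n.\tag{4}$$
Here $c_0$ and $c$ denote positive absolute constants. The upper restriction on $\beta$ selects the regime in which $\beta\sqrt{n/\varepsilon}$ is below $n$.

**Shared model.** We distinguish three kinds of output.

**Theorem 2.** *Assume (4), and consider an $\varepsilon$-accurate protocol for (1) that has a public output and uses $B$ bits.*

*(a) If the output is a vote, of any norm, then $B\ge c\min\{K\beta\sqrt{n/\varepsilon},\ n\beta^2/\varepsilon^2\}$.*

*(b) If the output is a vote of $\ell_1$-norm at most $\beta$, then $B\ge c\min\{Kn/\ln(2n),\ n\beta^2/\varepsilon^2\}$.*

*(c) If the output is an arbitrary function, then $B\ge c\min\{\beta\sqrt{Kn/\varepsilon},\ n\beta^2/\varepsilon^2\}$.*

For $K\le\sqrt n$, Theorems 1 and 2(a) show that a shared vote costs
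$$\tilde\Theta\big(K\beta\sqrt{n/\varepsilon}\big)\text{ bits}.$$
The bound is tight in all four parameters. In particular, no encoding of messages improves on the accelerated rate $1/\sqrt\varepsilon$. Part (c) shows that, for bounded $K$, other kinds of predictors do not help either.

**Personalized models.** A personal predictor need not be published, so it may depend on all the data of its owner. The bound survives this freedom.

**Theorem 3.** *Assume (4). Let the graph be a perfect matching with unit weights, and let $c_k=1$ and $\mu\ge1$. Every $\varepsilon$-accurate protocol for (2) uses at least $cK\beta\sqrt{n/\varepsilon}$ bits. This holds even if each user outputs an arbitrary function that depends on its own distribution and on the whole transcript.*

For bounded $\mu$, this matches Theorem 1 up to logarithmic factors for every even $K$.

**Idea of the proofs.** Half of the users hold positive examples and half hold negative ones. Their feature means are noisy copies of a common unknown vector, with noise variance $\nu$. On a few hidden coordinates, the two groups also differ systematically.

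A protocol can reduce the risk in two ways. It can find the hidden coordinates, which takes about $\nu n\beta^2/\varepsilon^2$ bits. It can also exploit the noise, which is part of the users' true distributions. For a vote, this takes about $K^2\varepsilon/\nu$ bits. We show that these two contributions bound the gain of every protocol, and choose $\nu$ to make the two costs equal.

## 6 LEARNING FROM FINITE SAMPLES

Suppose now that user $k$ sees only $m$ independent examples from $P_k$, while accuracy is still measured by (1). Each random base predictor added to the vote is one more parameter that can overfit. Decreasing $q$ adds fewer of them, at the price of more rounds.

**Theorem 4.** *Consider the squared loss with $|y|\le1$, and treat $\beta$ and $\varepsilon$ as constants satisfying (4). Let $K\le n$ be even, and let $Km\ge C\ln n$ for a suitable $C=C(\beta,\varepsilon)$. An $\varepsilon$-accurate public predictor can be learned with $\tilde O(K\sqrt n+n/m)$ bits. Every protocol that learns one uses $\Omega(\sqrt{Kn}+n/m)$ bits.*

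The bounds match up to logarithmic factors when $K$ is bounded or $Km\le\sqrt n$. The term $n/m$ is the analogue of the sparse estimation bounds of Shamir (2014) and Braverman et al. (2016). For bounded $K$, additional local data reduces communication until $m$ reaches about $\sqrt n$, and no further.

## 7 FUTURE WORK

For shared predictors that are not votes, the dependence on the number of users lies between $\sqrt K$ and $K$, and we do not determine it. Our algorithm uses about $\sqrt n$ synchronous rounds, and it is open whether far fewer rounds suffice at the same cost in bits. It would also be useful to extend the analysis to infinite dictionaries, and to a graph that is learned together with the models.

---

# SUPPLEMENTARY MATERIAL

Section A analyzes the algorithm. Section B constructs the hard instance and proves both lower bounds. Section C treats finite samples.

## A PROOF OF THEOREM 1

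### A.1 Convergence Analysis

Superscripts denote rounds. Put $A_t=t(t+1)/2$ and $g^t=\nabla F(v^t)$. For model $i$, each of the sums $\hat g,\hat r$ has rounding error at most $\tau L_i$.

**Mixing.** Since $A_tv^t=A_{t-1}\alpha^{t-1}+tz^t$, convexity gives
$$A_tF(v^t)-A_{t-1}F(\alpha^{t-1})-tF(u)\le t\langle g^t,z^t-u\rangle.\tag{5}$$

**Coordinate step.** For $\delta=-\hat g/L_i$ and any real $g$, we have $g\delta+L_i\delta^2/2=((\hat g-g)^2-g^2)/(2L_i)$. Averaging (3) over the indices and the bits $\chi$ gives
$$\mathbb EF(\alpha^t)\le\mathbb EF(v^t)-\sum_i\frac{q\,\mathbb E\|g_i^t\|_2^2}{2L_in}+\frac{\Lambda\tau^2}2.\tag{6}$$

**Multiplicative weights.** Fix $i$ and let $\eta=q/(4L_in\beta^2)$. The vector $z_i^t$ is the mean of the exponential weights distribution on the $2n$ points $\pm\beta e_j$, with rate $\eta$ and linear losses $t\hat r^t\zeta^t$. In round $t$ these losses lie in $[-t\beta|\hat r^t|,t\beta|\hat r^t|]$. Applying Hoeffding's lemma to the increments of the log-partition function gives the usual pathwise bound
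$$\sum_tt\langle\hat r^t\zeta^t,z_i^t-u_i\rangle\le\frac{\ln(2n)}\eta+\frac\eta2\sum_tt^2\beta^2(\hat r^t)^2.$$
The columns of a Hadamard matrix are orthogonal, so $\mathbb E\zeta\zeta^\top=I$. Conditionally on the past,
$$\|\mathbb E[\hat r^t\zeta^t]-g_i^t\|_\infty\le\tau L_i,\qquad\mathbb E(\hat r^t)^2\le2\|g_i^t\|_2^2+2\tau^2L_i^2.$$
Using $\|z_i^t-u_i\|_1\le2\beta$ and $\eta t^2\beta^2\le qA_t/(2L_in)$, we obtain
$$\sum_tt\,\mathbb E\langle g_i^t,z_i^t-u_i\rangle\le\frac{4L_i\beta^2n\ln(2n)}q+\sum_t\Big[\frac{qA_t\mathbb E\|g_i^t\|_2^2}{2L_in}+\frac{A_t\tau^2L_i}2+2t\beta\tau L_i\Big].\tag{7}$$

Add the expectation of (5) to $A_t$ times (6), sum over $t$, and apply (7). The gradient norms cancel, leaving
$$A_T\big(\mathbb EF(\alpha^T)-F(u)\big)\le\frac{4\Lambda\beta^2n\ln(2n)}q+\Lambda A_T(T\tau^2+2\beta\tau).$$
As $A_T\ge T^2/2$ and $\tau=\beta/T^2$, the gap is at most $\Lambda\beta^2(8n\ln(2n)/q+3)/T^2$. This implies the stated bound for $n\ge2$.

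### A.2 Length of the Messages

Let $D_k(\alpha)=F_k(\alpha)-F_k(0)-\langle\nabla F_k(0),\alpha\rangle$ and $D=\sum_kD_k$. These functions are convex and nonnegative. The Bregman divergences of the $F_k$ are nonnegative and sum to that of $F$, so each $D_k$ satisfies the smoothness inequality in (3). Minimizing that inequality along one coordinate gives $\|\nabla_iD_k\|_\infty^2\le2L_iD_k\le2L_iD$.

By (3), $D(z^t)\le\Lambda\beta^2/2$. By convexity, $D(v^t)\le\max\{D(\alpha^{t-1}),D(z^t)\}$. Coordinate steps of signed sizes $\delta_i$ increase $D$ by at most
$$\sum_i\Big[-\frac{L_i\delta_i^2}2+(1+\tau)L_i|\delta_i|\Big]\le\frac{\Lambda(1+\tau)^2}2\le2\Lambda\beta^2.$$
Hence $D(v^t)\le2\Lambda\beta^2T$ on every run, and
$$\|\nabla_iF_k(v^t)\|_\infty\le L_i+2\beta\sqrt{L_i\Lambda T}\le3\beta\sqrt{L_i\Lambda T}.$$
Every rounded value or partial sum is therefore $\tau L_i/K$ times an integer of size $O(nK^2T^{5/2}\sqrt{\Lambda/L_i})$. The announcements take $O(\log n)$ bits. ∎

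## B PROOFS OF THEOREMS 2 AND 3

### B.1 The Hard Instance

Let $\mathcal X=\{\pm1\}^n$ and $h_j(x)=x_j$. Fix $a,\nu\in(0,1]$ and $p\in(0,1/2]$, and put $S=a^2pn$. For all $j\le n$ and $k\le K$, draw independently
$$\theta_j\ \text{uniform on }\mathbb R/2\pi\mathbb Z,\qquad\sigma_j\sim\mathrm{Bernoulli}(p),\qquad\xi_{kj}\sim\mathcal N(0,\nu).$$
Half of the users have label $y_k=1$ and center $\vartheta_k=\theta$. The others have $y_k=-1$ and $\vartheta_k=\theta+a\sigma$. User $k$ receives $U_k=\vartheta_k+\xi_k$ modulo $2\pi$. Under $P_k$, the label is $y_k$ and the coordinates $x_j$ are independent with means $\frac12\sin U_{kj}$.

Define
$$\rho=e^{-\nu/2},\qquad W_{kj}=\sin U_{kj}-\rho\sin\vartheta_{kj},\qquad\Delta_j=\sin(\theta_j+a\sigma_j)-\sin\theta_j.$$
Given $(\theta,\sigma)$, the variable $W_{kj}$ is a centered $1$-Lipschitz function of $\xi_{kj}$. By Gaussian concentration it is $\nu$-sub-Gaussian, meaning $\mathbb Ee^{sW_{kj}}\le e^{\nu s^2/2}$ for all real $s$.

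The *gain* of a predictor is
$$\Gamma(f)=1-R(f)=\frac1K\sum_k\mathbb E_{P_k}[2yf-f^2].$$
Let $\Gamma^*=1-R^*$.

**Lemma 1.** *If $pn\ge1$, $apn\le\beta$ and $S\le1$, then $\mathbb E\Gamma^*\ge S/1024$.*

*Proof.* Condition on $\sigma$ and let $s=\sum_j\sigma_j$. If $s>4pn$, use the zero vote. Otherwise take
$$\alpha_j=-\frac a{16}\sigma_j\cos(\theta_j+a/2),$$
which satisfies $\|\alpha\|_1\le\beta$.

Fix a user and average over $\theta$, $\xi$ and $x\sim P_k$. The variables $y_k\alpha_jx_j$ are independent. For either label, those with $\sigma_j=1$ have second moment $a^2/512$ and mean
$$t=\frac{a\rho}{64}\sin(a/2)\in\Big[\frac{a^2}{256},\frac{a^2}{128}\Big].$$
Since $st\le1$, the expected gain is at least $2st-(st)^2-sa^2/512\ge sa^2/512$. Finally,
$$\mathbb E[s\mathbf 1_{s\le4pn}]\ge pn-\frac{\mathbb Es^2}{4pn}\ge pn-\frac{pn+1}4\ge\frac{pn}2.\qquad∎$$

### B.2 What the Transcript Reveals

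To bound the expected gain of a protocol, we may fix all its coins. The transcript $\Pi$ then takes at most $2^B$ values. It has the *rectangle property*: each indicator $\mathbf 1\{\Pi=\pi\}$ is a product over $k$ of functions of $U_k$.

For a random variable $X$ and a sigma-field $\mathcal F$, write $\|X\|_{\mathcal F}^2=\mathbb E\big[(\mathbb E[X\mid\mathcal F])^2\big]$. This seminorm increases with $\mathcal F$. Let $\xi_{<j}$ denote the noise of all users in coordinates before $j$, and define the sigma-fields
$$\mathcal H_j\ \text{generated by }(\theta,\sigma_{-j},\xi_{<j},\Pi),\qquad\mathcal G_j\ \text{generated by }(\theta,\sigma,\xi_{<j},\Pi).$$

**Lemma 2.** *Let $X_1,X_2,\dots$ be independent, and let $V_i$ be a centered $\nu$-sub-Gaussian function of $X_i$. For any $\Pi$ with at most $2^B$ values, $\sum_i\|V_i\|^2_{\Pi,X_{<i}}\le2\nu B$.*

*Proof.* The Donsker-Varadhan inequality gives $(\mathbb E_{P'}V_i)^2\le2\nu\,\mathrm{KL}(P'\,\|\,\mathrm{law}(X_i))$ for every law $P'$. Apply it to the law of $X_i$ given $(\Pi,X_{<i})$ and average. By independence, the $i$-th term is at most $2\nu I(X_i;\Pi\mid X_{<i})$. These informations sum to at most $H(\Pi)\le B$. ∎

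**Lemma 3.** *For $V_{kj}=\xi_{kj}$ or $V_{kj}=y_kW_{kj}$,*
$$\sum_j\Big\|\sum_kV_{kj}\Big\|^2_{\mathcal G_j}=\sum_{j,k}\|V_{kj}\|_{\mathcal G_j}^2\le2\nu B.$$

*Proof.* By the rectangle property, the noises of different users are independent given $\mathcal G_j$. So for $k\ne l$,
$$\mathbb E\big[\mathbb E[V_{kj}\mid\mathcal G_j]\,\mathbb E[V_{lj}\mid\mathcal G_j]\big]=\mathbb E[V_{kj}V_{lj}]=0.$$
This proves the equality. For the inequality, condition on $(\theta,\sigma)$ and apply Lemma 2 to the $\xi_{kj}$, ordered first by $j$ and then by $k$. ∎

**Lemma 4.** *We have*
$$\sum_j\|\Delta_j\|^2_{\mathcal H_j}\le Q:=2Sp+\frac{4Sa^2B}{\nu n}.$$

*Proof.* Write $d^2(r,r')=\sum_\pi(\sqrt{r_\pi}-\sqrt{r'_\pi})^2$. Fix $j$ and condition on $\xi_{<j}$. By the rectangle property, the law of the transcript given $(\theta,\sigma)$ factors over the two groups:
$$r_\pi(\theta,\sigma)=\phi_\pi(\theta)\,\psi_\pi(\theta+a\sigma).$$
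As a function of $\theta_j$, each factor is smooth, and is either positive or identically zero.

*Shifting both groups.* Differentiating the Gaussian density gives
$$\partial_{\theta_j}\ln r_\pi=\nu^{-1}\,\mathbb E\Big[\sum_k\xi_{kj}\Bigm|\theta,\sigma,\xi_{<j},\Pi=\pi\Big].$$
Let $I_j=\sum_\pi r_\pi(\partial_{\theta_j}\ln r_\pi)^2$. Lemma 3 gives $\sum_j\mathbb EI_j\le2B/\nu$. By Cauchy-Schwarz,
$$d^2\big(r(\theta,\sigma),r(\theta+ae_j,\sigma)\big)\le\frac a4\int_0^aI_j(\theta+se_j,\sigma)\,ds.$$
Since $\theta_j$ is uniform and $\Pr(\sigma_j=0)\ge1/2$, the left side has expectation at most $a^2\mathbb EI_j/2$ given $\sigma_j=0$.

*Shifting one group.* Take $\sigma_j=0$. Let $\phi,\psi$ be the two factors, and let $\phi',\psi'$ be their values after a shift by $ae_j$. All four products $\phi\psi$, $\phi\psi'$, $\phi'\psi$, $\phi'\psi'$ are probability distributions. Following Bar-Yossef et al. (2004),
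$$d^2(\phi\psi,\phi\psi')+d^2(\phi'\psi,\phi'\psi')=4-2\sum_\pi(\phi_\pi+\phi'_\pi)\sqrt{\psi_\pi\psi'_\pi}\le2\,d^2(\phi\psi,\phi'\psi'),$$
because $\phi_\pi+\phi'_\pi\ge2\sqrt{\phi_\pi\phi'_\pi}$. The laws $r^0=\phi\psi$ and $r^1=\phi\psi'$ correspond to $\sigma_j=0$ and $\sigma_j=1$. Thus $E_j:=\mathbb E\,d^2(r^0,r^1)\le a^2\mathbb EI_j$, and $\sum_jE_j\le2a^2B/\nu$.

*The posterior.* Let $\hat\sigma_j=\mathbb E[\sigma_j\mid\mathcal H_j]\in[0,1]$. Since $\mathbb E\hat\sigma_j^2\ge p^2$,
$$\mathbb E[\hat\sigma_j\mid\sigma_j=0]=\frac{p-\mathbb E\hat\sigma_j^2}{1-p}\le p.$$
The pointwise inequality $r^1\le2r^0+2(\sqrt{r^1}-\sqrt{r^0})^2$ now yields
$$\mathbb E\hat\sigma_j^2=p\,\mathbb E[\hat\sigma_j\mid\sigma_j=1]\le2p^2+2pE_j.$$
Finally, $|\mathbb E[\Delta_j\mid\mathcal H_j]|\le a\hat\sigma_j$. Summing over $j$ proves the lemma. ∎

### B.3 The Gain of a Protocol

**Lemma 5.** *The following bounds hold.*

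*(i) A public vote has expected gain at most $Q+2\nu B/K^2$.*

*(ii) A public vote of $\ell_1$-norm at most $\beta$ has expected gain at most $Q+\beta\sqrt{2\nu\ln(2n)/K}$.*

*(iii) Any public predictor has expected gain at most $2Q+6\nu B/K$.*

*(iv) Let $K=2$ and partition the coordinates into blocks. Suppose one of the users chooses, from its input and $\Pi$, a predictor for each block that reads only the coordinates of $x$ in that block. The expected gains sum to at most $3(Q+4\nu B+n\nu^2)$.*

*Proof of (i) and (ii).* The vector of correlations between label and features is
$$\kappa=\frac1{2K}\sum_ky_k\sin U_k=-\frac\rho4\Delta+\frac1{2K}\sum_ky_kW_k.$$
Under each $P_k$, the variance of $f_\alpha$ is at least $\frac34\|\alpha\|_2^2$. Hence $\Gamma(f_\alpha)\le2\langle\alpha,\kappa\rangle-\frac34\|\alpha\|_2^2$. Condition on $\Pi$, maximize over $\alpha$, and apply Lemmas 3 and 4:
$$\mathbb E\Gamma(f_\alpha)\le\frac43\sum_j\|\kappa_j\|_\Pi^2\le\frac83\Big(\frac Q{16}+\frac{\nu B}{2K^2}\Big).$$
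This proves (i). For (ii), treat only the term in $\Delta$ in this way. The other term contributes at most $\beta\,\mathbb E\|K^{-1}\sum_ky_kW_k\|_\infty$. This is at most $\beta\sqrt{2\nu\ln(2n)/K}$ by the sub-Gaussian maximal inequality.

*A bound for general predictors.* Suppose $f$ is determined by a sigma-field $\mathcal V$ and reads only the coordinates in a set $I$. Let $s_j\in[-1,1]$ be $\mathcal V$-measurable. We claim that
$$\mathbb E\Gamma(f)\le\frac4{3K}\sum_k\sum_{j\in I}\|\sin U_{kj}-s_j\|^2_{\mathcal V,\,U_{k,<j}}.\tag{8}$$
Let $\bar P_k$ be the law of $x_I$ given $\mathcal V$, for a fresh $x\sim P_k$. Let $\bar P_\pm$ be the averages of these laws over the two groups, and let $P^\circ$ be the product law with means $s_j/2$. Maximizing over each value $f(x)$ gives
$$\mathbb E[\Gamma(f)\mid\mathcal V]\le\sum_x\frac{(\bar P_+(x)-\bar P_-(x))^2}{2(\bar P_+(x)+\bar P_-(x))}\le d^2(\bar P_+,\bar P_-)\le\frac4K\sum_k\mathrm{KL}(\bar P_k\|P^\circ).$$
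The last step uses the triangle inequality for $d$, the bound $d^2\le\mathrm{KL}$, and convexity.

Now apply the chain rule for KL. For random signs with means $b$ and $b'$, where $|b'|\le1/2$, the divergence is at most $(b-b')^2/(1-b'^2)\le\frac43(b-b')^2$. The earlier coordinates of $x$ are generated from $U_{k,<j}$ and fresh coins, so conditioning on $U_{k,<j}$ in their place can only increase the seminorm. This proves (8).

*Proof of (iii).* Let $\mathcal V$ be generated by $(\theta,\Pi)$, and take $s_j=\rho\sin\theta_j$. Then
$$\sin U_{kj}-s_j=W_{kj}+\rho\Delta_j\mathbf 1\{y_k=-1\}.$$
The sigma-field in (8) is contained in $\mathcal H_j\subseteq\mathcal G_j$. Lemmas 3 and 4 bound the gain by $\frac4{3K}(4\nu B+KQ)$.

*Proof of (iv).* Replacing $(\theta,\xi,x,y)$ by $(-\theta-a\sigma,-\xi,-x,-y)$ exchanges the two users. So we may assume that the predictors belong to the positive user, numbered $1$. Let $\mathcal V$ be generated by $(U_1,\Pi)$, and take $s_j=\sin U_{1j}$. The terms with $k=1$ in (8) vanish. With $W'_j=\sin\theta_j-\rho\sin U_{1j}$,
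$$\sin U_{2j}-s_j=W_{2j}+\rho\Delta_j+\rho W'_j-(1-\rho^2)\sin U_{1j}.$$
We bound the sum over $j$ of the squared seminorms of each term.

- The sigma-field in (8) is contained in the one generated by $\mathcal H_j$ and $\xi_1$. By the rectangle property, $\xi_1$ is independent of $(\sigma_j,\xi_2)$ given $\mathcal H_j$. Adding $\xi_1$ therefore changes neither $\mathbb E[W_{2j}\mid\mathcal G_j]$ nor $\mathbb E[\Delta_j\mid\mathcal H_j]$. The first two terms contribute at most $2\nu B$ and $Q$.
- Since $\theta$ is uniform, $U_1$ is independent of the independent triples $X_j=(\xi_{1j},\sigma_j,\xi_{2j})$. Given $U_1$, the variable $W'_j=\sin(U_{1j}-\xi_{1j})-\rho\sin U_{1j}$ is centered and $\nu$-sub-Gaussian, and $X_{<j}$ determines $U_{2,<j}$. By Lemma 2, the third term contributes at most $2\nu B$.
- The last term contributes at most $n\nu^2$, because $1-\rho^2\le\nu$.

Summing (8) over the blocks gives at most $\frac23\cdot4\,(Q+4\nu B+n\nu^2)$. ∎

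### B.4 Proof of Theorem 2

Take $c_0\le2^{-14}$ and set
$$S=2^{14}\varepsilon,\qquad a=S/\beta,\qquad p=\beta^2/(Sn).$$
By (4), we have $a\le1$ and $p\le1/2$, and the hypotheses of Lemma 1 hold. Thus $\mathbb E\Gamma^*\ge16\varepsilon$, and an $\varepsilon$-accurate protocol has expected gain at least $15\varepsilon$.

Write $B_0=\beta\sqrt{n/\varepsilon}$ and $c_1=2^{-45}$. Since $2Sp=2\beta^2/n\le\varepsilon/2$, we have
$$Q\le\varepsilon\qquad\text{whenever}\qquad B\le c_1\nu\,\frac{n\beta^2}{\varepsilon^2}=c_1\nu\,\frac{B_0^2}\varepsilon.\tag{9}$$
Suppose that $B$ satisfies this inequality, with $\nu$ chosen as follows.

- For (a), take $\nu=\min\{1,K\varepsilon/B_0\}$. Then $\nu B/K^2\le c_1\varepsilon$, and Lemma 5(i) bounds the gain by $2\varepsilon$.
- For (b), take $\nu=\min\{1,K\varepsilon^2/(2\beta^2\ln(2n))\}$. Lemma 5(ii) bounds the gain by $2\varepsilon$.
- For (c), take $\nu=\min\{1,\sqrt K\varepsilon/B_0\}$. Then $\nu B/K\le c_1\varepsilon$, and Lemma 5(iii) bounds the gain by $3\varepsilon$.

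Each case is a contradiction. Hence $B>c_1\nu n\beta^2/\varepsilon^2$, which gives the three bounds. ∎

### B.5 Proof of Theorem 3

Add the constant predictor to the dictionary. Having $n+1$ predictors in place of $n$ affects only the constants. Give each matched pair an independent two-user instance, with $a$ and $p$ as in Section B.4 and $\nu=\varepsilon/B_0$.

**From the objective to gains.** Consider one pair. Put $\gamma=1/(1+2\mu)$ and $\omega=1-\gamma\ge2/3$, and write its predictors as $f_1=\gamma+u$ and $f_2=-\gamma+v$. Up to an additive constant $J_0$ that depends only on $\mu$, its objective equals
$$-\omega(\mathbb E_{P_1}-\mathbb E_{P_2})(u+v)+\mathbb E_{P_1}u^2+\mathbb E_{P_2}v^2+\frac\mu2(\mathbb E_{P_1}+\mathbb E_{P_2})(u-v)^2.$$
We have $u^2+\frac12(u-v)^2\ge\frac14(u^2+v^2)$, and likewise with $u$ and $v$ exchanged. Since $\mu\ge1$, the objective of the pair is at least
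$$J_0-2\omega^2\Big[\Gamma\Big(\frac u{2\omega}\Big)+\Gamma\Big(\frac v{2\omega}\Big)\Big].$$
On the other hand, $u=v=\omega f_\alpha$ gives exactly $J_0-2\omega^2\Gamma(f_\alpha)$. This choice is feasible when $\|\alpha\|_1\le\beta$, because $\gamma+\omega\beta\le\beta$. By Lemma 1, the expected optimum of the pair is at most $J_0-32\omega^2\varepsilon$.

**All pairs together.** Merge all positive users into one party and all negative users into another. This gives a two-user instance with $nK/2$ coordinates, divided into one block per pair. Let $b=2B/K$, and suppose that $b\le c_1B_0$.

Apply Lemma 5(iv) to the merged instance and divide by $K/2$. For either party, the average expected gain per pair is at most
$$3\Big(2Sp+\frac{4Sa^2b}{\nu n}+4\nu b+n\nu^2\Big)\le3\Big(\varepsilon+4c_1\varepsilon+\frac{\varepsilon^3}{\beta^2}\Big)\le4\varepsilon,$$
where we used (9) with $b$ in place of $B$. The average excess objective per pair is therefore at least $2\omega^2(16-8)\varepsilon>2\varepsilon$. Accuracy allows only $2\varepsilon$ per pair. Hence $B>c_1KB_0/2$. ∎

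## C PROOF OF THEOREM 4

**Upper bound.** Let $N=Km$. Run the algorithm on the empirical risk $\hat R$, and output $\bar f_\alpha$, the vote clipped to $[-1,1]$. Clipping does not increase $\hat R$.

Unrolling the updates gives $\alpha=z+u$. Here $z$ is a convex combination of the $z^t$, so $\|z\|_1\le\beta$. The vector $u$ is determined by the coins and by the values $\hat g$ in the $s$ rounds with $\chi=1$. The coins are independent of the data. Given the coins, $u$ lies in a fixed set of size at most $2^{sZ}$, and $\mathbb Es=qT$.

For fixed $u$, let $\Psi_u=\sup_{\|z\|_1\le\beta}(R-\hat R)(\bar f_{z+u})$. The loss lies in $[0,4]$ and is $4$-Lipschitz in $f_z(x)$. Symmetrization and contraction give $\mathbb E\Psi_u\le8\beta\sqrt{2\ln(2n)/N}$. By bounded differences, $\Psi_u-\mathbb E\Psi_u$ is $(4/N)$-sub-Gaussian. These facts need only the independence of the examples. Take the maximum over $u$, and apply Theorem 1 with a population minimizer as comparator:
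$$\mathbb ER(\bar f_\alpha)-R^*\le\frac{20\beta^2n\ln(2n)}{qT^2}+8\beta\sqrt{\frac{2\ln(2n)}N}+3\sqrt{\frac{qTZ}N}.$$
Put $T_0^2=60\beta^2n\ln(2n)/\varepsilon$, and choose
$$T=\Big\lceil T_0+\frac{C'T_0^2\ln(nK)}N\Big\rceil,\qquad q=\frac{T_0^2}{T^2}.$$
The first term equals $\varepsilon/3$. The second is at most $\varepsilon/3$ when $N\ge C\ln n$. Since $qT\le N/(C'\ln(nK))$ and $Z=O(\log(C'nK))$, the third is at most $\varepsilon/3$ for large enough $C'=C'(\beta,\varepsilon)$. The cost is $O(KTZ)=\tilde O(K\sqrt n+n/m)$.

**Lower bound.** Users who know their distributions can draw their own samples. Theorem 2(c) therefore gives $\Omega(\sqrt{Kn})$ for $K\le n$.

For the other term, keep $a$ and $p$ from Section B.4 and set $\nu=1/m$. Now let $P_k$ have label $y_k$ and independent coordinates with means $\frac12e^{-1/2}\sin\vartheta_{kj}$.

User $k$ can simulate its sample from $U_k$. It draws independent standard Gaussian vectors $G^1,\dots,G^m$ with average $\bar G$, and forms the angles $U_k+G^i-\bar G$. Given $(\theta,\sigma)$, these are independent with law $\mathcal N(\vartheta_k,I)$ modulo $2\pi$. Drawing signs whose means are half the sines of these angles produces $m$ independent examples from $P_k$. A protocol on samples is thus a randomized protocol on the $U_k$, and Lemma 4 applies once its coins are fixed.

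The proof of Lemma 1 holds with $\rho=e^{-1/2}$, so $\mathbb E\Gamma^*\ge16\varepsilon$. The proof of Lemma 5(iii) holds with $e^{-1/2}\sin\vartheta_{kj}$ in place of $\sin U_{kj}$ and $\vartheta_{k,<j}$ in place of $U_{k,<j}$. The terms $W_{kj}$ disappear, so every public predictor has expected gain at most $2Q$. By (9), accuracy requires $B>c_1n\beta^2/(m\varepsilon^2)$. ∎
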